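# How Sparse Can a "Lossless" Network Be? Sharp Fan-in and Size Thresholds for High-dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ points from a Gaussian mixture in dimension $p\asymp n$, the conjugate kernel (CK) and the neural tangent kernel (NTK) of a wide deep network are described, in spectral norm, by four scalars $\gamma_0,\dots,\gamma_3$. A compressed network is "lossless" if it reproduces this description. We determine how sparse such a network can be when it is chosen without knowledge of the mixture. For $\gamma_2>0$, which includes ReLU networks, the smallest possible fan-in at depth $L\ge2$ is
$$(1+o(1))\Big(\frac{\gamma_2}{\gamma_2+\gamma_3}\,p\Big)^{1/L}.$$
The lower bound allows arbitrary weights and activations, and ternary weights attain it. For $L\ge3$ it can be attained with $N$ nonzero weights if and only if $N/n\to\infty$. In contrast, a one-hidden-layer network can be compressed without adding depth if and only if the fan-in is at least $(1/3-o(1))p$ and $N/(np)\to\infty$.

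## 1 Introduction

Pruning and quantization can remove most of the memory cost of a deep neural network (DNN). Theory usually explains this by analyzing one compression method. Much less is known about the limits that all methods must respect.

Gu et al. [8] provide a setting in which this question is precise. They show that, on a high-dimensional Gaussian mixture model (GMM), the CK and NTK of a fully-connected DNN depend on its activations through four scalars. They then compress the network by matching these scalars with ternary weights, a fraction $\varepsilon\in[0,1)$ of which is zero. The parameter $\varepsilon$ does not appear in their limiting kernel. We ask where sparsification must stop: *how few connections, per neuron and in total, can a lossless network have?*

The answer depends on two of the four scalars. The coefficient $\gamma_2$ weights the fluctuations of $\|\mathbf x\|^2$, and $\gamma_3$ weights the shapes of the class covariances. A neuron that sees only a fraction $\rho$ of the coordinates cannot measure $\|\mathbf x\|^2$ without also reacting to how the variance is spread across coordinates. This adds a covariance term of weight $\gamma_2(1/\rho-1)$ to the kernel, and the target has room for it only if $\rho\ge\gamma_2/(\gamma_2+\gamma_3)$. We prove that no nonlinearity avoids this obstruction, and that for $L\ge2$ it is the only obstruction on the fan-in.

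### 1.1 Our contributions

1. Theorem 1 gives lower bounds on the fan-in and size of every lossless scheme. It makes no assumption on the law of the weights or on the regularity or growth of the activations.
2. Theorem 2 and Algorithm 1 give ternary networks that attain the fan-in bound, including its constant. For $L\ge3$ they attain the size bound at the same time. For $L=2$ they do so up to a factor $\log^2n$.
3. Corollary 1 deduces a depth separation. A one-hidden-layer ReLU network needs more than order $n^2$ weights at its own depth, while any superlinear number suffices with one more layer.

### 1.2 Related work

**Compression by kernel matching.** The closest works are [8] and its one-layer predecessor [2]. Both keep a fixed fraction of each dense layer. Ling et al. [14] match deep equilibrium models by shallow networks, and note that one standard layer forces $\gamma_3=2\gamma_2$. These papers give no lower bounds on sparsity. That outliers of the CK depend on the kurtosis of the weights was shown, for i.i.d. data entries, by Benigni and Péché [4].

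**Sparse and fast feature maps.** Sparse random features lead to additive kernels [10], and random pruning preserves the infinite-width NTK up to scaling [17]. Product features [11], structured transforms [12] and sketches [18] give cheap kernel approximations, some at nearly linear cost. Our concern is the exact threshold at a prescribed depth.

**Techniques.** Lemma 1 is a version, stable under truncation, of the maximal correlation bound for partial sums [6]. The rank argument for Theorem 1(ii) goes back to Welch [16]. The telescoping estimator in Lemma 7 borrows the idea of multilevel Monte Carlo [7]. We also use norm bounds from [3, 9].

### 1.3 Notations and organization of the paper

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and product. The relation $\mathbf A\simeq\mathbf B$ means $\|\mathbf A-\mathbf B\|\to0$ in probability. For a feature map $f$ we set $\mathbf K_f=\{f(\mathbf x_i)^{\sf T}f(\mathbf x_j)\}_{i,j=1}^n$. Constants $C$ do not depend on $n$.

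Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A.

## 2 Preliminaries

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$ have independent columns from a fixed number of classes. Class $a$ has $n_a$ points with law $\mathcal N(\boldsymbol\mu_a/\sqrt p,\mathbf C_a/p)$. We use the regime of [8], with the data scale $\tau_0$ normalized to one.

**Assumption 1 (High-dimensional asymptotics).** As $n\to\infty$, the ratios $p/n$ and $n_a/n$ have positive finite limits, $\|\boldsymbol\mu_a\|$ and $\|\mathbf C_a\|$ are $O(1)$, $\operatorname{tr}\mathbf C_a=p+O(\sqrt p)$, and $\sum_a\frac{n_a}n\operatorname{tr}\mathbf C_a=p$.

Let $\mathbf J$ be the matrix whose columns are the class indicators, $\mathbf T=\{\operatorname{tr}\mathbf C_a\mathbf C_b/p\}_{a,b}$, and $\boldsymbol\chi=\{\|\mathbf x_i\|^2-1\}_{i=1}^n$. The target is
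$$\tilde{\mathbf K}=\gamma_0\mathbf I_n+\gamma_1\mathbf X^{\sf T}\mathbf X+\gamma_2\boldsymbol\chi\boldsymbol\chi^{\sf T}+\gamma_3\mathbf J\mathbf T\mathbf J^{\sf T}/p.\tag{1}$$

By [8, Theorems 1 and 2], the CK and NTK defined by the usual Gaussian recursions with centered activations are $\simeq\tilde{\mathbf K}$. The coefficients are $\gamma_i=\alpha_{\ell,i}$ and $\gamma_i=\beta_{\ell,i}$ respectively, in the notation used there. (Their vector $\mathbf J\mathbf t/\sqrt p+\boldsymbol\psi$ differs from $\boldsymbol\chi$ by $o_P(1)$ in norm.) Our proofs concern (1) directly.

**Assumption 2 (On the target).** We have $\gamma_0\ge\gamma_3\ge0$, $\gamma_1\ge0$ and $\gamma_0,\gamma_2>0$. We set
$$\rho=\frac{\gamma_2}{\gamma_2+\gamma_3}.$$

The condition $\gamma_0\ge\gamma_3$ is automatic for CKs and NTKs. On the unit sphere these kernels are power series in $\mathbf x^{\sf T}\mathbf x'$ with nonnegative coefficients [5]. The linear and quadratic coefficients are $\gamma_1$ and $\gamma_3$, and all the coefficients sum to $\gamma_0+\gamma_1$.

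A *network of depth $L$* has $L$ finite layers after the input. Each neuron applies its own measurable activation to a weighted sum of the previous layer. The last layer is the representation $\phi(\mathbf x)$, on which a linear read-out would be trained. The *fan-in* is the largest number of nonzero weights entering a neuron, and the *size* is the total number of nonzero weights. We call a network *ternary* if its weights lie in $\{0,\pm1\}$ and its activations, which absorb all scalings, are polynomials of degree at most three.

**Definition 1 (Lossless scheme).** An *$(L,k,N)$-scheme* is a sequence of random networks $\phi$ of fixed depth $L$, fan-in at most $k=k_n$ and size at most $N=N_n$. They are independent of the data, and their law depends only on $n$, $p$ and $\gamma_0,\dots,\gamma_3$. The scheme is *lossless* if $\mathbf K_\phi\simeq\tilde{\mathbf K}$ for every sequence of mixtures satisfying Assumption 1.

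As in [8], the scheme knows the data only through their scale. Note that $\mathbf K_\phi$ is the kernel of the finite network, with no expectation over the weights.

## 3 Main results

We begin with the lower bounds, proved in Section A.1.

**Theorem 1 (Limits of lossless compression).** *Under Assumption 2, every lossless $(L,k,N)$-scheme satisfies*

(i) $\liminf k^L/p\ge\rho$;

(ii) $N/n\to\infty$;

(iii) $N/(np)\to\infty$ *if* $L=1$.

**Remark 1 (On receptive fields and NTKs).** The proof of (i) applies to any feature map whose coordinates each depend on at most $r$ inputs, and gives $\liminf r/p\ge\rho$. It therefore covers skip connections and shared weights. It also covers the NTK of a differentiable sparse network, averaged over independent centered read-out weights. Indeed, that NTK is the Gram matrix of the features $\phi_j$ and $\partial_\theta\phi_j$, where $\theta$ ranges over the retained weights.

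**Remark 2 (On i.i.d. ternary weights).** The CK of one hidden layer has $\gamma_3=2\gamma_2$, so $\rho=1/3$. Hence one i.i.d. ternary layer of polynomial width and sparsity $\varepsilon>2/3$ is not lossless, whatever its activation.

This qualifies the independence from the weight law stated in [2, 8]. For $\sigma(t)=t^2-1$, replacing Gaussian weights by i.i.d. standardized weights $w$ adds $(\mathbb Ew^4-3)\sum_u x_{iu}^2x_{ju}^2$ to entry $(i,j)$ of the expected kernel. These entries are of order $1/p$, but the spectral norm is of order one, in line with [4]. For ternary weights the term vanishes only at $\varepsilon=2/3$, the distribution of Achlioptas [1].

The next result, proved in Section A.2, shows that the bounds are attained.

**Theorem 2 (Optimal ternary networks).** *Let Assumption 2 hold and let $\liminf k^L/p\ge\rho$. A lossless ternary $(L,k,N)$-scheme exists in each of the following cases:*

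(a) $L\ge3$ *and* $N/n\to\infty$;

(b) $L=2$, *and either* $N/(n\log^2n)\to\infty$, *or* $k\ge p$ *and* $N/n\to\infty$;

(c) $L=1$, $\gamma_3=2\gamma_2$ *and* $N/(np)\to\infty$.

**Corollary 1 (Sharp thresholds).** *Let Assumption 2 hold. For $L\ge3$, a lossless $(L,k,N)$-scheme exists if and only if*
$$\liminf k^L/p\ge\rho\quad\text{and}\quad N/n\to\infty.$$
*If the target is the CK of one hidden layer, a lossless $(1,k,N)$-scheme exists if and only if*
$$\liminf k/p\ge1/3\quad\text{and}\quad N/(np)\to\infty.$$

The difficulty in Theorem 2 is to meet both budgets at once. At minimal fan-in, the first layer must add up many coordinates before it can square anything. This creates cross terms. Averaging them out over fresh random signs would cost more than $kp$ weights. We cancel them instead with sparse unbiased estimators, which use only $o(k)$ inputs of each output neuron.

---

**Algorithm 1.** Lossless ternary compression for $L\ge2$

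1. Choose an integer $h\to\infty$ that grows slowly enough for the size budget.
2. Draw $h$ random sets of coordinates of density $\rho-o(1)$. Apply the network of Lemma 7 to each, and call the normalized outputs $f$.
3. Split the coordinates at random into groups of size $h$. Let $f^{(2)}$ and $f^{(3)}$ list the normalized products of two and of three distinct coordinates from a common group.
4. Return
$$\phi=\Big(\sqrt{\gamma_1}\,\mathbf x,\ \sqrt{\gamma_2}\,f,\ \sqrt{\gamma_3}\,f^{(2)},\ \sqrt{\gamma_0-\gamma_3}\,f^{(3)},\ \sqrt{\gamma_3/p}\Big).\tag{2}$$

---

**Remark 3 (On ReLU networks).** For the centered ReLU, put $\kappa=(\pi-1)/(2\pi)$. The recursions of [8] start from $\alpha_{0,2}=\alpha_{0,3}=0$ and read
$$\alpha_{\ell,2}=\frac{\alpha_{\ell-1,2}}4+\frac{\kappa^{\ell-1}}{8\pi},\qquad \alpha_{\ell,3}=\frac{\alpha_{\ell-1,3}}4+\frac{(16\kappa)^{1-\ell}}{4\pi}.$$
The CK thresholds at depths $\ell=1,2,3$ are thus $\rho\approx0.333,\ 0.405,\ 0.482$. Since $\kappa>1/4$, we have $\rho\to1$ as $\ell\to\infty$. To imitate a very deep ReLU network, some output neuron must see almost the whole input. The NTK of one hidden layer has $\gamma_3=6\gamma_2$, so $\rho=1/7$.

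## 4 Conclusion and perspectives

The ratio $\gamma_2/(\gamma_2+\gamma_3)$ determines the fan-in of lossless compression, and depth reduces the size threshold from $np$ to $n$.

We do not know whether the factor $\log^2n$ is needed at depth two and minimal fan-in. We have also not decided whether one layer can ever match a target with $\gamma_3\ne2\gamma_2$. Our lower bounds cover quantized activations, but our constructions use real-valued ones that vary from neuron to neuron. Finally, the results concern preservation of the kernel by schemes that do not see the data. A network below the thresholds has a different kernel, but may still classify a particular mixture well.

## References

[1] D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.

[2] H. Tiomoko Ali, Z. Liao, R. Couillet. Random matrices in service of ML footprint: ternary random features with no performance loss. *ICLR*, 2022.

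[3] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[4] L. Benigni, S. Péché. Largest eigenvalues of the conjugate kernel of single-layered neural networks. arXiv:2201.04753.

[5] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

[6] A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.

[7] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[8] L. Gu, Y. Du, Y. Zhang, D. Xie, S. Pu, R. Qiu, Z. Liao. "Lossless" compression of deep neural networks: a high-dimensional neural tangent kernel approach. *NeurIPS*, 2022; corrected arXiv version, 2024.

[9] O. Guédon, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.*, 2017; arXiv:1509.02322.

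[10] K. D. Harris. Additive function approximation in the brain. arXiv:1909.02603.

[11] P. Kar, H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

[12] Q. Le, T. Sarlós, A. Smola. Fastfood: approximating kernel expansions in loglinear time. *ICML*, 2013.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] Z. Ling et al. Deep equilibrium models are almost equivalent to not-so-deep explicit models for high-dimensional Gaussian mixtures. *ICML*, 2024.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

[17] H. Yang, Z. Wang. On the neural tangent kernel analysis of randomly pruned wide neural networks. arXiv, 2022.

[18] A. Zandieh et al. Scaling neural tangent kernels via sketching and random features. *NeurIPS*, 2021.

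# Supplementary Material

## A Proofs of theorems and auxiliary results

### A.1 Proof of Theorem 1

Losslessness gives no moment bounds on $\phi$, so we must truncate. The truncation event depends on all coordinates, and the first lemma controls its effect.

**Lemma 1.** *Let $Z_1,\dots,Z_p$ be independent, and let $S=\sum_us_u(Z_u)$ have centered terms of variance $1/p$. Let $f$ depend on at most $r$ of the $Z_u$. For every event $G$ with $\mathbb E[f^21_G]<\infty$,*
$$|\mathbb E[fS1_G]|\le\Big(\sqrt{r/p}+\sqrt{\mathbb P(G^c)}\Big)\,\mathbb E[f^21_G]^{1/2}.$$

*Proof.* Let $\mathcal F$ be generated by the arguments of $f$. Write $S=S_1+S_2$, where $S_1$ collects the corresponding terms. Cauchy–Schwarz bounds the contribution of $S_1$ by $\sqrt{r/p}\,\mathbb E[f^21_G]^{1/2}$.

Put $\pi=\mathbb P(G\mid\mathcal F)$. Since $S_2$ is centered, independent of $\mathcal F$ and of variance at most one,
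$$|\mathbb E[S_21_G\mid\mathcal F]|=|\mathbb E[S_2(1_G-\pi)\mid\mathcal F]|\le\sqrt{\pi(1-\pi)}.$$
Hence $|\mathbb E[fS_21_G]|\le\mathbb E[f^2\pi]^{1/2}\,\mathbb E[1-\pi]^{1/2}$, which is the second term. ∎

#### A.1.1 Setup and proof of (i)

Let $\boldsymbol\eta$ be uniform on $\{\pm1\}^p$, and set
$$S=p^{-1/2}\sum_u\eta_u,\qquad \mathbf C_\pm=\mathbf I\pm\tfrac12\operatorname{diag}\boldsymbol\eta,\qquad m=\lfloor n/6\rfloor.$$
We probe the network with two kinds of batches.

- A *signed batch* has $m$ points from each of $\mathcal N(0,\mathbf C_\pm/p)$, with coefficients $a_i=\pm1$ accordingly.
- An *isotropic batch* has $m$ points from $\mathcal N(0,\mathbf I/p)$, with coefficients $a_i=a(\mathbf x_i)$, where $a(\mathbf x)=\sqrt p(\|\mathbf x\|^2-1)/2$.

The *vector of a batch* is $\frac{\sqrt p}m\sum_ia_i\phi(\mathbf x_i)$. Fix an integer $M$ and draw $M$ batches of each kind, independently given $\boldsymbol\eta$. Let $\mathbf f$ and $\mathbf v$ be the averages of the signed and of the isotropic batch vectors. Constants below do not depend on $M$.

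**Lemma 2.** *For a lossless scheme, $\mathbf v^{\sf T}\mathbf f=\gamma_2S+o_P(1)$. Moreover, for a suitable $C$, the events*
$$G=\{\|\mathbf f\|^2\le\gamma_2S^2+\gamma_3+C/M\},\qquad H=\{\|\mathbf v\|^2\le\gamma_2+C/M\}$$
*have probability tending to one.*

*Proof.* Any two batches can be completed to a sample with $2m$, $2m$ and $n-4m$ points from the centered classes $\mathbf C_+$, $\mathbf C_-$ and $\mathbf I$. This mixture satisfies Assumption 1 along every sequence of $\boldsymbol\eta$ with $S$ bounded. Taking the worst such $\boldsymbol\eta$ for each $n$ shows that losslessness holds uniformly on $\{|S|\le B\}$, for every $B$. As $S$ is tight, it holds for random $\boldsymbol\eta$.

Let $\mathbf w=\frac{\sqrt p}m(a_i)_i$ be the coefficient vector of a batch, extended by zeros. With probability tending to one, $\|\mathbf w\|$ and $\|\mathbf X\|$ are at most $C$. The inner product of two batch vectors is therefore $\mathbf w^{\sf T}\tilde{\mathbf K}\mathbf w'+o_P(1)$.

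By Chebyshev's inequality, a signed batch has $\mathbf w^{\sf T}\boldsymbol\chi=S+o_P(1)$, and an isotropic batch has $\mathbf w^{\sf T}\boldsymbol\chi=1+o_P(1)$. The vector $\mathbf J^{\sf T}\mathbf w/\sqrt p$ equals $(1,-1,0)^{\sf T}$ in the first case and is $o_P(1)$ in the second. Also,
$$(1,-1,0)\,\mathbf T\,(1,-1,0)^{\sf T}=\operatorname{tr}[(\mathbf C_+-\mathbf C_-)^2]/p=1.$$

Given $\boldsymbol\eta$, the vectors $\mathbf X\mathbf w$ of distinct batches are independent and centered, with covariances of norm $O(1/p)$. So the first two terms of (1) contribute $o_P(1)$ for distinct batches. For equal batches they contribute at most $C$. Averaging over the $M^2$ pairs gives the claims. ∎

On $G\cap H$ we have $|\mathbf v^{\sf T}\mathbf f\,S|\le C(1+S^2)$, and $\mathbb ES^4\le3$. Uniform integrability gives
$$\mathbb E[\mathbf v^{\sf T}\mathbf f\,S\,1_G1_H]\to\gamma_2.\tag{3}$$

Now condition on $\phi$. Then $\mathbf v$ is independent of $(\mathbf f,S)$. Let $Z_u$ consist of $\eta_u$ and the $u$th coordinates of all points in the signed batches. The $Z_u$ are independent, because $\mathbf C_\pm$ are diagonal.

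Let $I$ be a set of outputs, determined by $\phi$, each of which depends on at most $r$ inputs. Applying Lemma 1 to each coordinate of $\mathbf f_I$ and summing the squares gives
$$\|\mathbb E[\mathbf f_IS1_G\mid\phi]\|\le\Big(\sqrt{r/p}+\sqrt{\mathbb P(G^c\mid\phi)}\Big)\sqrt{\gamma_2+\gamma_3+C/M}.$$
Consequently,
$$|\mathbb E[\mathbf v_I^{\sf T}\mathbf f_IS1_G1_H]|\le\big(\sqrt{r/p}+o(1)\big)\sqrt{(\gamma_2+C/M)(\gamma_2+\gamma_3+C/M)}.\tag{4}$$
Take $I$ to be all outputs and $r=k^L$. Comparing (3) with (4) and letting $M\to\infty$ proves (i).

#### A.1.2 Proof of (ii) and (iii)

Let $\Delta(\mathbf x,\mathbf x')=\phi(\mathbf x)^{\sf T}\phi(\mathbf x')-\gamma_1\mathbf x^{\sf T}\mathbf x'$. Let $\Omega$ be the set of $\mathbf x$ such that $\|\mathbf x\|\le2$ and both $\Delta(\mathbf x,\mathbf x)$ and $\Delta(-\mathbf x,-\mathbf x)$ lie in $[\gamma_0/2,2\gamma_0]$. This set is symmetric, and $\|\phi\|\le C$ on it. For independent $\mathbf x,\mathbf x'\sim\mathcal N(0,\mathbf I/p)$, put
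$$\omega=\mathbb P(\mathbf x\notin\Omega\mid\phi),\qquad\delta=\mathbb E[\Delta(\mathbf x,\mathbf x')^21_\Omega(\mathbf x)1_\Omega(\mathbf x')\mid\phi].$$

**Lemma 3.** *For a lossless scheme, $n\omega\to0$ and $n\delta\to0$ in probability.*

*Proof.* For $n$ isotropic points, losslessness gives
$$\{\Delta(\mathbf x_i,\mathbf x_j)\}_{i,j}\simeq\gamma_0\mathbf I+\gamma_2\boldsymbol\chi\boldsymbol\chi^{\sf T}+\gamma_3\mathbf 1\mathbf 1^{\sf T}/p,$$
and the same holds for the points $-\mathbf x_i$. Since $\max_i|\chi_i|\to0$, the diagonal entries show that all $\mathbf x_i$ lie in $\Omega$ with probability tending to one. Thus $\mathbb E(1-\omega)^n\to1$, which proves the first claim.

Since $\|\boldsymbol\chi\|=O_P(1)$ and $\|\cdot\|_F^2\le n\|\cdot\|^2$, the off-diagonal entries give
$$U:=\sum_{i\ne j}\Delta(\mathbf x_i,\mathbf x_j)^21_\Omega(\mathbf x_i)1_\Omega(\mathbf x_j)=o_P(n).$$
The summands are bounded and nonnegative. Given $\phi$, the sum $U$ therefore has mean $n(n-1)\delta$ and variance at most $Cn^3\delta$. Fix $t>0$. On $\{n\delta\ge t\}$, the Paley–Zygmund inequality bounds $\mathbb P(U\ge(n-1)t/2\mid\phi)$ below by a positive constant depending on $t$. Hence $\mathbb P(n\delta\ge t)\to0$. ∎

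**Proof of (ii).** At most $N$ outputs are nonconstant. The integral operator with kernel $\Delta(\mathbf x,\mathbf x')1_\Omega(\mathbf x)1_\Omega(\mathbf x')$ thus has rank at most $N+1+p$. Its trace is at least $(1-\omega)\gamma_0/2$, and its squared Hilbert–Schmidt norm is $\delta$. Therefore
$$(1-\omega)^2\gamma_0^2/4\le(N+1+p)\,\delta,$$
and Lemma 3 forces $N/n\to\infty$.

**Proof of (iii).** Suppose that $L=1$ and $N=O(p^2)$ along a subsequence. Fix $\theta\in(0,1)$, and let $I$ be the set of neurons with at most $\theta p$ nonzero weights. Then $|I^c|\le N/(\theta p)=O(p)$. We show that $I^c$ contributes little to (3).

Let $\phi^e(\mathbf x)=(\phi(\mathbf x)+\phi(-\mathbf x))/2$ and $\boldsymbol\Sigma=\mathbb E[\phi^e(\phi^e)^{\sf T}1_\Omega\mid\phi]$. The product $\phi^e(\mathbf x)^{\sf T}\phi^e(\mathbf x')$ is the average of the four values $\Delta(\pm\mathbf x,\pm\mathbf x')$. Jensen's inequality then gives $\|\boldsymbol\Sigma\|_F^2\le\delta$.

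Set $\bar{\mathbf v}=\sqrt p\,\mathbb E[a\,\phi_{I^c}1_\Omega\mid\phi]$. Since $a$ and $1_\Omega$ are even, we may replace $\phi$ by $\phi^e$ inside this expectation. Each $\phi^e_j$ depends on one coordinate in a suitable orthonormal basis. In any such basis, $\sqrt2\,a$ has the form required of $S$ in Lemma 1. That lemma with $r=1$ yields
$$\|\bar{\mathbf v}\|^2\le(1+p\omega)\sum_{j\in I^c}\Sigma_{jj}\le(1+p\omega)\sqrt{|I^c|\,\delta}=o_P(1).$$

With probability tending to one, all $Mm$ isotropic points lie in $\Omega$. On this event $\mathbf v_{I^c}$ equals the empirical average of $\sqrt p\,a\,\phi_{I^c}1_\Omega$. Given $\phi$, that average has mean $\bar{\mathbf v}$ and total variance at most $C/M$. As $\mathbf v$ is bounded on $H$, it follows that
$$\limsup\mathbb E[\|\mathbf v_{I^c}\|^21_H]\le C/M.$$
By Cauchy–Schwarz, $I^c$ contributes at most $C/\sqrt M+o(1)$ to (3). By (4), $I$ contributes at most $C\sqrt\theta+o(1)$. So $\gamma_2\le C(\sqrt\theta+M^{-1/2})$, with $C$ independent of $\theta$ and $M$. This contradicts $\gamma_2>0$, and Theorem 1 is proved. ∎

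### A.2 Proof of Theorem 2

#### A.2.1 Setup and notations

Write $\mathbf g=\sqrt p\,\mathbf x$ and $\mathbf R_a=\mathbf C_a+\boldsymbol\mu_a\boldsymbol\mu_a^{\sf T}$. Then $\|\mathbf R_a\|=O(1)$ and $\operatorname{tr}\mathbf R_a/p\to1$. We have $\mathbf T=\mathbf T^{\rm d}+\mathbf T^{\rm o}+o(1)$, where
$$T^{\rm d}_{ab}=\frac1p\sum_uR_{a,uu}R_{b,uu},\qquad T^{\rm o}_{ab}=\frac1p\sum_{u\ne v}R_{a,uv}R_{b,uv}.$$
Gaussian concentration gives $\|\boldsymbol\chi\|=O_P(1)$ and, with probability tending to one,
$$\max_i\|\mathbf g_i\|_\infty\le\log p,\qquad\max_i|\chi_i|\le p^{-1/4}.\tag{5}$$
The Gaussian Poincaré inequality gives, in each class and for symmetric $\mathbf A$,
$$\operatorname{Var}(\mathbf g^{\sf T}\mathbf A\mathbf g)\le C\|\mathbf A\|_F^2.\tag{6}$$

We also use hypercontractivity [15]. For a polynomial of bounded degree in Gaussian variables, or in independent discrete variables whose atoms have probabilities bounded below, each fixed $L^s$ norm is at most a constant times the $L^2$ norm.

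Throughout, $h\to\infty$ is an integer with $h\le\log p$. It may grow as slowly as we wish. If a random construction exceeds its budget, which will have vanishing probability, we return the zero network.

**Lemma 4** ([9, Theorem 2.1]). *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ be independent random vectors with $\|\mathbf u^{\sf T}\boldsymbol\xi_i\|_{L^6}\le\sigma\|\mathbf u\|$ for all $\mathbf u$, and let $\Lambda=\max_i\|\boldsymbol\xi_i\|$. With probability at least $1-C/\sqrt m$, their Gram matrix with its diagonal removed has norm at most*
$$C\big(\Lambda^2/\sqrt m+\sigma\sqrt m\,\Lambda+\sigma^2m\big).$$

In the notation of [9], this is Case 1 for the vectors divided by our $\sigma$, with parameters $(p,\sigma,\tau,\lambda)=(6,5/2,1,1)$, $k=N=m$ and $t=\sqrt m$.

**Lemma 5.** *Let $f$ be a random polynomial map of degree at most three, independent of the data. Given $f$, let $\bar f_a$ and $\boldsymbol\Sigma_a$ be its mean and covariance in class $a$. Suppose that, for a constant $\nu$,*
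$$p\|\boldsymbol\Sigma_a\|=o_P(1),\qquad p\|\bar f_a\|^2=O_P(1),\qquad\max_i\big|\|f(\mathbf x_i)\|^2-\nu\big|=o_P(1).$$
*Then $\mathbf K_f\simeq\nu\mathbf I+\mathbf J\{\bar f_a^{\sf T}\bar f_b\}_{a,b}\mathbf J^{\sf T}$.*

*Proof.* Condition on $f$ and subtract from each $f(\mathbf x_i)$ its class mean. The squared norms of the centered vectors tend to $\nu$ uniformly. By hypercontractivity, Lemma 4 applies with $\sigma^2=C\max_a\|\boldsymbol\Sigma_a\|$, so their Gram matrix is $\simeq\nu\mathbf I$. The cross terms with the means have expected squared Frobenius norm at most $Cn^2\max_a\|\bar f_a\|^2\max_a\|\boldsymbol\Sigma_a\|=o_P(1)$. ∎

#### A.2.2 The product features

Permute the coordinates uniformly at random and form $\lfloor p/h\rfloor$ groups of size $h$, ignoring the remainder. For $r=2,3$, let $\mathcal E_r$ be the family of $r$-subsets of groups, so that $|\mathcal E_r|\asymp ph^{r-1}$. Put $g_e=\prod_{u\in e}g_u$ and $f^{(r)}=|\mathcal E_r|^{-1/2}(g_e)_{e\in\mathcal E_r}$. The identities
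$$4uv=(u+v)^2-(u-v)^2,\qquad24uvw=\sum_{s,t=\pm1}st\,(u+sv+tw)^3$$
realize these maps by ternary networks of depth two, fan-in four and size $O(h^2p)$. Identity neurons extend them to depth $L$.

**Lemma 6.** *We have $\mathbf K_{f^{(2)}}\simeq\mathbf I+\mathbf J\mathbf T^{\rm o}\mathbf J^{\sf T}/p$ and $\mathbf K_{f^{(3)}}\simeq\mathbf I$.*

*Proof.* We check the hypotheses of Lemma 5 with $\nu=1$.

**Covariances.** For $r=2$, (6) gives $\|\boldsymbol\Sigma_a\|=O(1/(hp))$. For $r=3$, the Poincaré inequality gives
$$\operatorname{Var}\Big(\sum_ec_eg_e\Big)\le C\sum_w\mathbb E\Big(\sum_{e\ni w}c_eg_{e\setminus w}\Big)^2.$$
By (6), the inner sum has variance at most $C\sum_{e\ni w}c_e^2$. Its squared mean is at most $Ch\sum_{e\ni w}c_e^2$, because an $h\times h$ block of $\mathbf R_a$ has squared Frobenius norm $O(h)$. Again $\|\boldsymbol\Sigma_a\|=O(1/(hp))$.

**Norms.** Fix data satisfying (5). The mean of $\|f^{(r)}(\mathbf x_i)\|^2$ over the permutation is $\|\mathbf x_i\|^{2r}+O(\log^6p/p)$. A transposition changes this squared norm by $O(\log^6p/p)$. By the bounded-differences inequality on the symmetric group [13], a deviation of $p^{-1/4}$ has probability at most $2\exp(-\sqrt p/(C\log^{12}p))$. A union bound over $i$ concludes.

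**Means.** For $r=3$, the squares of the third moments $\mathbb E[g_ug_vg_w]$ sum to at most $C(\|\boldsymbol\mu_a\|^6+\|\boldsymbol\mu_a\|^2\|\mathbf C_a\|_F^2)=O(p)$. Averaging over the permutation gives $\mathbb E\|\bar f_a\|^2=O(p^{-2})$.

For $r=2$, put $P_{uv}=R_{a,uv}R_{b,uv}$, so that $\sum_v|P_{uv}|\le C$. Then
$$p\,\bar f_a^{\sf T}\bar f_b=\frac p{|\mathcal E_2|}\sum_{u<v}P_{uv}1_{\{u,v\}\in\mathcal E_2},$$
which has mean $\frac p{p-1}T^{\rm o}_{ab}$. Two of the indicators have covariance $O(h/p)$ if the pairs coincide, and $O(h^2/p^2)$ if they share one index. Two disjoint pairs both lie in $\mathcal E_2$ with probability
$$|\mathcal E_2|\,(|\mathcal E_2|-O(h))\Big/\Big[\tbinom p2\tbinom{p-2}2\Big],$$
so their covariance is $O(h^2/p^3)$. The sum over $u<v$ therefore has variance $O(h)$. As the prefactor is $O(1/h)$, we get $p\,\bar f_a^{\sf T}\bar f_b=T^{\rm o}_{ab}+o_P(1)$. ∎

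#### A.2.3 A squared norm at minimal fan-in

Let $L\ge2$. Decreasing $k$ if necessary, assume that $k^L/p\to\rho$. Set $\lambda=1$ if $L\ge3$ and $\lambda=\lceil\log_2k\rceil$ if $L=2$. Let $q$ be the largest prime not exceeding $(1-7/h)k^{L-1}$, and put
$$b=\min(k-1,q),\qquad m=h^2\lambda^2q.$$
The prime number theorem gives $bq/p\to\rho$. Also $m/p=O(p^{-1/(2L)})$.

**Lemma 7.** *For large $p$ and every $d\le bq$, there is a ternary network on $\mathbb R^d$ of depth $L$, fan-in at most $k$ and size $O(h^2\lambda^2p)$, with linear output activations and outputs*
$$\|\mathbf y\|^2+\mathbf y^{\sf T}\mathbf E_j\mathbf y,\qquad j=1,\dots,m.$$
*The matrices $\mathbf E_j$ are symmetric with zero diagonal, and*
$$\Big\|\sum_jc_j\mathbf E_j\Big\|_F^2\le C\,\frac{mp}h\,\|\mathbf c\|^2\quad\text{for all }\mathbf c\in\mathbb R^m.\tag{7}$$

*Proof.* **Lines and trees.** Place the inputs in distinct cells of $\{0,\dots,b-1\}\times\mathbb Z_q$. For each slope $s\in\{0,\dots,h^2\lambda-1\}$, the $q$ lines $\{(i,z+si):0\le i<b\}$, $z\in\mathbb Z_q$, partition the inputs. Lines of different slopes share at most one input, since $q$ is prime and $b,h^2\lambda\le q$.

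View each nonempty line $B$ as the root of a tree of sets of inputs, whose leaves are singletons. If $L\ge3$, the children of the root are the leaves. If $L=2$, split sets repeatedly into two nearly equal halves. Let $\mathcal D_s$ be the set of internal nodes of the trees of slope $s$. Then $\sum_{D\in\mathcal D_s}|D|\le\lambda bq$.

Write $y(D)=\sum_{u\in D}y_u$ and
$$o_D=y(D)^2-\sum_{D'\text{ child of }D}y(D')^2=\mathbf y^{\sf T}\mathbf O_D\mathbf y.$$
The $0$–$1$ matrix $\mathbf O_D$ marks the pairs that lie in different children of $D$. It has zero diagonal and $\|\mathbf O_D\|_F\le|D|$. These matrices have disjoint supports over all nodes and all slopes. Telescoping gives
$$\sum_{B\text{ of slope }s}y(B)^2=\|\mathbf y\|^2+\sum_{D\in\mathcal D_s}o_D.$$

**Cancelling the cross terms.** Put $\theta=k/(h\lambda bq)$ and $\pi_D=\theta|D|$, which is at most one for large $p$. Assign $\lambda q$ outputs to each slope. Output $j$, of slope $s$, is
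$$\sum_{B\text{ of slope }s}y(B)^2-\sum_{D\in\mathcal D_s}\frac{\zeta_{jD}}{\pi_D}\,o_D,\tag{8}$$
where the $\zeta_{jD}$ are independent Bernoulli variables with means $\pi_D$. Thus $\mathbf E_j=\sum_{D\in\mathcal D_s}(1-\zeta_{jD}/\pi_D)\mathbf O_D$.

Each output selects at most $k/h$ nodes on average. Since $k/h\gg\log p$, Chernoff's bound shows that all outputs select at most $2k/h$ nodes, with probability tending to one.

Let $Z_{jD}=(1-\zeta_{jD}/\pi_D)|D|$ if $j$ and $D$ have the same slope, and $Z_{jD}=0$ otherwise. By disjointness of the supports, $\|\sum_jc_j\mathbf E_j\|_F\le\|\mathbf Z\|\,\|\mathbf c\|$. The entries of $\mathbf Z$ are independent and centered, with $|Z_{jD}|\le1/\theta$ and $\mathbb EZ_{jD}^2\le|D|/\theta$. Every row and column therefore has expected squared norm at most
$$\sigma^2:=\lambda bq/\theta=\theta^{-2}k/h\gg\theta^{-2}\log p.$$
By Chernoff's bound, the largest row or column norm has expectation $O(\sigma)$.

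By [3, Theorem 3.1 and Corollary 3.2], multiplying the entries of a fixed matrix with at most $p$ rows by independent signs gives an expected norm of at most $C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log p})$. Here $\sigma_1,\sigma_2,\sigma_*$ are its largest row norm, column norm and absolute entry. Symmetrization now yields $\mathbb E\|\mathbf Z\|\le C\sigma$. Moreover,
$$\sigma^2=h\lambda^2b^2q^2/k\le mbq/h\le Cmp/h.$$
By Markov's inequality we can fix a realization that satisfies both (7) and the bound of $2k/h$ selected nodes per output.

**Wiring for $L=2$.** The first layer computes every $y(B)^2$. For each internal node $D$, it also computes the three squares appearing in $o_D$, each divided by $\pi_D$. This costs $O(\lambda p)$ weights per slope. Each output (8) is a signed sum of at most $q+6k/h\le k$ of these neurons.

**Wiring for $L\ge3$.** The first layer computes every $y(B)^2$ and $y_u^2$. The second computes each $o_D/\pi_D$ with fan-in at most $b+1\le k$, and identity neurons carry these values to layer $L-1$. In parallel, layers $2,\dots,L-1$ add the values $y(B)^2$ of each slope in groups of $k$. This leaves at most $\lceil q/k^{L-2}\rceil$ partial sums. The cost is $O(p)$ weights per slope, and each output has fan-in at most $(1-7/h)k+1+2k/h\le k$.

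In both cases there are $h^2\lambda$ slopes, and the output layer has at most $mk=O(h^2\lambda^2p)$ weights. ∎

#### A.2.4 End of proof for $L\ge2$

Let $\rho_p=\min\{\rho,(bq-p^{2/3})/p\}$, so that $\rho_p\to\rho$. Draw independent sets $U_1,\dots,U_h$, each containing every coordinate independently with probability $\rho_p$. With probability tending to one, all have size at most $bq$.

Feed the coordinates in $U_t$, in uniformly random order and with independent random signs, to the network of Lemma 7. Its outputs are $\sum_{u\in U_t}x_u^2+\mathbf x^{\sf T}\mathbf E_{tj}\mathbf x$. For the analysis, set $\mathbf E_{tj}=0$ when $|U_t|>bq$. The law of each $\mathbf E_{tj}$ is then invariant under conjugation by signed permutations. Affine output activations produce $f=f^0+f^1$, where
$$f^0_{tj}=\frac{\sum_{u\in U_t}(x_u^2-1/p)}{\rho_p\sqrt{hm}},\qquad f^1_{tj}=\frac{\mathbf x^{\sf T}\mathbf E_{tj}\mathbf x}{\rho_p\sqrt{hm}}.$$

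**The error $f^1$.** By (7) and Cauchy–Schwarz in $t$, we have $\|\sum_{t,j}c_{tj}\mathbf E_{tj}\|_F^2\le Cmp\|\mathbf c\|^2$. So (6) gives $\|\boldsymbol\Sigma_a\|=O(1/(hp))$. Invariance and the zero diagonal give
$$\mathbb E\langle\mathbf E_{tj},\mathbf R_a\rangle^2\le\frac{2\,\mathbb E\|\mathbf E_{tj}\|_F^2\,\|\mathbf R_a\|_F^2}{p(p-1)}=O(m),$$
and hence $\mathbb E\|\bar f^1_a\|^2=O(m/p^2)=o(1/p)$. Finally, $\operatorname{tr}\boldsymbol\Sigma_a\le hm\|\boldsymbol\Sigma_a\|=O(p^{-1/(2L)})$. Hypercontractivity and a union bound then give $\max_i\|f^1(\mathbf x_i)\|=o_P(1)$. By Lemma 5, $\mathbf K_{f^1}\simeq0$.

**The main term $f^0$.** Let $\mathbf Y\in\mathbb R^{p\times n}$ have entries $Y_{ui}=x_{iu}^2-1/p$. Then $\mathbf Y^{\sf T}\mathbf 1=\boldsymbol\chi$ and $\|\mathbf Y\|_F=O_P(1)$. We have
$$\mathbf K_{f^0}=\frac1h\sum_{t=1}^h\mathbf z_t\mathbf z_t^{\sf T},\qquad\mathbf z_t=\mathbf Y^{\sf T}\mathbf 1_{U_t}/\rho_p.$$
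Given the data, the $\mathbf z_t$ are i.i.d., with
$$\mathbb E\,\mathbf z_t\mathbf z_t^{\sf T}=\boldsymbol\chi\boldsymbol\chi^{\sf T}+(1/\rho_p-1)\mathbf Y^{\sf T}\mathbf Y,\qquad\mathbb E\|\mathbf z_t\|^4\le C(\|\boldsymbol\chi\|^4+\|\mathbf Y\|_F^4).$$
So $\mathbf K_{f^0}$ is within $O_P(h^{-1/2})$ of its conditional mean in Frobenius norm.

Next apply Lemma 5 to $\mathbf x\mapsto(x_u^2-1/p)_u$. Its covariances have norm $O(p^{-2})$ by (6), its means are $((R_{a,uu}-1)/p)_u$, and $\nu=0$ by (5). This gives $\mathbf Y^{\sf T}\mathbf Y\simeq(\mathbf J\mathbf T^{\rm d}\mathbf J^{\sf T}-\mathbf 1\mathbf 1^{\sf T})/p$.

In particular $\|\mathbf K_{f^0}\|=O_P(1)$, so the cross terms between $f^0$ and $f^1$ vanish. Since $\gamma_2(1/\rho-1)=\gamma_3$, we obtain
$$\gamma_2\mathbf K_f\simeq\gamma_2\boldsymbol\chi\boldsymbol\chi^{\sf T}+\gamma_3(\mathbf J\mathbf T^{\rm d}\mathbf J^{\sf T}-\mathbf 1\mathbf 1^{\sf T})/p.\tag{9}$$

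**Assembling.** By (9) and Lemma 6, the kernels of the five blocks in (2) sum to $\mathbf K_\phi\simeq\tilde{\mathbf K}$. The size is $O(h^3\lambda^2p)$, which is at most $N$ if $h$ grows slowly enough. This proves (a) and the first part of (b).

If $L=2$ and fan-in $p$ is allowed, compute $f^0$ directly from the squares $x_u^2$, with $m=1$ and $\rho_p=\rho$. The total size is then $O(h^2p)$, which proves the second part of (b).

#### A.2.5 The case $L=1$

Let $\rho_p=\min\{1/3,(k-p^{2/3})/p\}\to1/3$ and $d=hp$. Let $\mathbf w_1,\dots,\mathbf w_d$ have i.i.d. entries, equal to $\pm\rho_p^{-1/2}$ with probability $\rho_p/2$ each and to zero otherwise. With probability tending to one, each $\mathbf w_j$ has at most $k$ nonzero entries. Define
$$\varphi_j=\frac{(\mathbf w_j^{\sf T}\mathbf x)^2-\|\mathbf w_j\|^2/p}{\sqrt d},\qquad\psi_j=\frac{(\mathbf w_j^{\sf T}\mathbf x)^3-3\mathbf w_j^{\sf T}\mathbf x}{\sqrt{6d}}.$$

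**Quadratic neurons.** Put $\mathbf A_j=\mathbf w_j\mathbf w_j^{\sf T}-\mathbf I$. For symmetric $\mathbf H,\mathbf H'$,
$$\mathbb E\langle\mathbf A_j,\mathbf H\rangle\langle\mathbf A_j,\mathbf H'\rangle=2\langle\mathbf H,\mathbf H'\rangle+(1/\rho_p-3)\sum_uH_{uu}H'_{uu}.\tag{10}$$
Write $\varphi=(\|\mathbf x\|^2-1)\mathbf 1_d/\sqrt d+f$, where $f_j=\langle\mathbf A_j,\mathbf x\mathbf x^{\sf T}-\mathbf I/p\rangle/\sqrt d$. We check the hypotheses of Lemma 5 for $f$.

- By (10) and hypercontractivity, Lemma 4 applies to the $\mathbf A_j$ with $\sigma=O(1)$ and $\Lambda=O(p)$. So their Gram matrix has norm $O_P(p^2)$, and (6) gives $\|\boldsymbol\Sigma_a\|=O_P(1/d)$.
- The quantity $p\,\bar f_a^{\sf T}\bar f_b$ is the average of the i.i.d. variables $\langle\mathbf A_j,\mathbf R_a-\mathbf I\rangle\langle\mathbf A_j,\mathbf R_b-\mathbf I\rangle/p$, which have bounded variance. By (10) it equals $2(T_{ab}-1)+o_P(1)$.
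- Given data satisfying (5), $\|f(\mathbf x_i)\|^2$ is an average of $d$ i.i.d. variables with mean $2+o(1)$ and bounded fourth moment. A fixed deviation has probability $O(d^{-2})$, so a union bound gives $\nu=2$.

Given such data, the vector $\{\mathbf 1_d^{\sf T}f(\mathbf x_i)/\sqrt d\}_i$ has expected squared norm $O(n/d)=o(1)$. The cross terms therefore vanish, and
$$\mathbf K_\varphi\simeq\boldsymbol\chi\boldsymbol\chi^{\sf T}+2\mathbf I+2(\mathbf J\mathbf T\mathbf J^{\sf T}-\mathbf 1\mathbf 1^{\sf T})/p.$$

**Cubic neurons.** In class $a$, the variables $\mathbf w_j^{\sf T}\mathbf x$ are jointly Gaussian given the weights. Their means are $m_j=\mathbf w_j^{\sf T}\boldsymbol\mu_a/\sqrt p$ and their covariances are $Q_{jl}=\mathbf w_j^{\sf T}\mathbf C_a\mathbf w_l/p$. By hypercontractivity, all $|m_j|$ and $|Q_{jl}-1_{j=l}|$ are at most $p^{-2/5}$ with probability tending to one.

Put $s_j=m_j^2+Q_{jj}-1$. The Hermite expansion shows that $\sqrt{6d}\,\psi$ has means $m_j^3+3m_j(Q_{jj}-1)$ and covariances
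$$6Q_{jl}^3+18m_jm_lQ_{jl}^2+9s_js_lQ_{jl}.$$
The means are $O(p^{-4/5})$ and the off-diagonal covariances are $O(p^{-6/5})$. Hence $p\|\bar\psi_a\|^2\to0$, and summing along rows gives $\|\boldsymbol\Sigma_a\|=O(1/d)$.

Under (5), the central limit theorem and the boundedness of all moments give $\mathbb E_{\mathbf w}\|\psi(\mathbf x_i)\|^2\to1$, uniformly in $i$. The same fourth-moment bound as above gives $\nu=1$. By Lemma 5, $\mathbf K_\psi\simeq\mathbf I$.

**Assembling.** Since $\gamma_3=2\gamma_2$, the network
$$\phi=\Big(\sqrt{\gamma_1}\,\mathbf x,\ \sqrt{\gamma_2}\,\varphi,\ \sqrt{\gamma_0-\gamma_3}\,\psi,\ \sqrt{\gamma_3/p}\Big)$$
satisfies $\mathbf K_\phi\simeq\tilde{\mathbf K}$. It is ternary once $\rho_p^{-1/2}$ is absorbed into the activations, and its size is $O(hp^2)$. This proves (c) and completes the proof of Theorem 2. ∎
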